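# The worst-case rate of coordinatewise truncation in sparse elliptical discriminant analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy tails are common in medical data, and a popular remedy is to truncate each predictor before fitting a sparse classifier. Huang, Mai and Zeng (2026) proposed such a classifier, SODA, for elliptical classes. With $n$ observations, $p$ predictors, $s$ active variables and four moments, they bounded its excess balanced error rate by $(s^4\log p/n)^{1/6}$. We determine how far this guarantee can be improved, assuming a fixed number of classes, non-vanishing class proportions, and well-conditioned scatter and mean matrices. With $q\in(2,4]$ moments, the same classifier, retuned, attains the rate $(s\log p/n)^{2-4/q}$. At $q=4$ this is the Gaussian minimax rate. For $2<q<4$ we prove a matching worst-case lower bound for two classes. It holds for every deterministic penalty level, and when truncation is replaced by any deterministic odd nondecreasing map $T$ with $T(x)/x$ nonincreasing for $x>0$. It requires $s\ge3$, $p\ge n^2$, $n/s$ above a power of $\log p$, and a sufficiently large constant in the conditioning bounds. The loss is due to the method, because rescaling whole observations attains $s\log p/n$ on the same two-class models.

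**Keywords:** balanced rate, discriminant analysis, elliptical distribution, heavy tails, lower bound, truncation

## 1 Introduction

Medical studies often classify patients from thousands of measurements, many of which have heavy tails. In the lung cancer data examined by Huang et al. (2026), for example, about 72% of the screened genes have excess kurtosis above 2. A common response is to process the variables one at a time, by truncation or by a logarithmic or power transformation, and then to run a method designed for normal data. We ask how much accuracy this step can preserve.

For normal data the benchmark is known. Sparse linear discriminant analysis (Cai and Liu, 2011; Mai et al., 2012) has minimax excess error of order $s\log p/n$ (Cai and Zhang, 2019). Huang et al. (2026) studied the larger elliptically contoured discriminant analysis (EDA) model. Their sparse robust discriminant analysis (SODA) applies the group Lasso to truncated predictors. Under a fourth-moment condition and $n\gtrsim s^2\log p$, they obtained the rate $(s^4\log p/n)^{1/6}$. They also observed good performance for $t$ distributions with 2.1 degrees of freedom, which their theory does not cover.

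In this paper, we find the worst-case rate of SODA under its best deterministic tuning. For well-conditioned EDA models with $q\in(2,4]$ moments, Theorem 1 gives the upper bound $(s\log p/n)^{2-4/q}$. With four moments, the truncation level of Huang et al. (2026) and a smaller penalty therefore give the Gaussian rate. Theorem 2, our main result, shows that the bound is sharp for $2<q<4$, including the powers of $s$ and $\log p$. It concerns two classes, with $s\ge3$, $p\ge n^2$ and $n/s$ above a power of $\log p$. It covers all penalty levels and all monotone transformations with nonincreasing weight $T(x)/x$. In this regime, four moments are thus necessary and sufficient for this family of methods to attain the Gaussian rate uniformly.

Several lines of work are related. Fan et al. (2021) and Sun et al. (2020) analyzed truncated designs in regression under four moments. The entrywise bounds of Fan et al. (2021) depend on the $L_1$-norm of the coefficients, which we avoid by using ellipticity. The exponent $1-2/q$ is familiar from estimating a mean or a covariance under moment conditions alone (Devroye et al., 2016; Avella-Medina et al., 2018). Lower bounds of that kind apply to all estimators and cannot yield Theorem 2, since faster classifiers exist under the EDA model. Spatial signs give another robust approach; see Feng (2026). For two elliptical classes with bounded separation, Zhuang and Feng (2025) obtained the rate $s(\log p/n)^{1/2}$ under inverse-moment conditions. Raymaekers and Rousseeuw (2021) studied correlations computed from transformed variables. Closest in spirit to our lower bound is Bellec (2018), who bounded the prediction error of the Lasso from below for both small and large penalties. Here the loss is a classification error, and the transformation of the design is optimized together with the penalty.

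## 2 Background

### 2.1 Notations

For a matrix $A$, let $\|A\|$ and $\|A\|_F$ be its spectral and Frobenius norms, and let $\|A\|_{2,1}$ be the sum of the Euclidean norms of its rows. The projection onto a subspace $\mathcal S$ is $P_{\mathcal S}$. The sub-Gaussian norm is $\|\xi\|_{\psi_2}=\inf\{t>0:E\exp(\xi^2/t^2)\le2\}$. For a random vector we take the supremum over unit directions.

Positive constants $c,C$ may change between lines and depend only on the quantities $q,K,M$ of Section 3. Throughout, $p\ge6$, $2<q\le4$, and

$$L=\log p,\quad \lambda_0=(L/n)^{1/2},\quad \Lambda_w=w^{2-q/2}\lambda_0,\quad \tau_*=\Big(\frac{n}{sL}\Big)^{1/q},\quad \rho=\Big(\frac{sL}{n}\Big)^{1-2/q}.$$

Note that $\rho=\tau_*^{2-q}=\sqrt s\,\Lambda_{\tau_*}$.

### 2.2 EC distribution

An elliptically contoured (EC) vector has the form $\mu+W\Sigma^{1/2}U$, where $U$ is uniform on the sphere of radius $\sqrt p$ and $W>0$ is independent of $U$. We assume that it has a density proportional to $g\{(x-\mu)^\top\Sigma^{-1}(x-\mu)\}$, with $g$ bounded and nonincreasing.

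## 3 Probabilistic Model And Parameter Space

The EDA model is

$$\Pr(Y=k)=\pi_k\quad(k=1,\dots,K),\qquad X=\mu_Y+W\Sigma^{1/2}U, \tag{1}$$

where $Y,W,U$ are independent and $EX=0$. The balanced rate of a rule $\delta$ is $K^{-1}\sum_k\Pr\{\delta(X)\ne k\mid Y=k\}$. Its minimum $R^*$ is attained by choosing the nearest mean in Mahalanobis distance. Put

$$\Sigma_x=\operatorname{Cov}(X),\qquad \eta=\Sigma_x^{-1}(\mu_1,\dots,\mu_{K-1}).$$

Then $\mathcal S=\operatorname{span}(\eta)$ is the span of the directions $\Sigma^{-1}(\mu_k-\mu_l)$ (Huang et al., 2026, Theorem 1 and Lemma 2).

Fix $K\ge2$ and $M\ge K$. Let $\mathcal P_q$ consist of the models (1) in dimension $p$ that satisfy the following conditions.

- **(C1)** $EW^2\ge1$ and $EW^q\le M$.
- **(C2)** All $\pi_k\ge1/M$, and the singular values of $\Sigma$ and of $(\mu_1,\dots,\mu_{K-1})$ lie in $[1/M,M]$. The latter matrix has full column rank.
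- **(C3)** The matrix $\eta$ has at most $s$ nonzero rows.

The first part of (C1) fixes the scale. Given (C2), the second part with $q=4$ is equivalent, up to constants, to the moment assumption of Huang et al. (2026). We do not use the further assumptions in their supplement, and we do not claim that those imply ours. We write $\mathcal P_q^{=}$ for the subclass with $K=2$ and $\pi_1=\pi_2$.

## 4 Coordinatewise Robust Discriminant Analysis

Let $\mathcal T$ be the set of odd nondecreasing functions $T\not\equiv0$ such that $T(x)/x$ is nonincreasing on $(0,\infty)$. It contains every truncation

$$T_\tau(x)=\operatorname{sign}(x)\min(|x|,\tau).$$

It also contains the identity, the sign, $\tanh$, the signed logarithm $\operatorname{sign}(x)\log(1+|x|)$, signed powers with exponent in $(0,1)$, and all their rescalings.

Given an i.i.d. sample $(Y_i,X_i)$, apply $T$ to every coordinate to obtain $\tilde X_i$. Let $\mathbb X$ have rows $\tilde X_i^\top$. Let $\mathbb Y$ have entries $I(Y_i=k)/\hat\pi_k$ for $k<K$, where $\hat\pi_k$ is the sample proportion. For $\lambda>0$, define

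$$\hat\eta\in\operatorname*{argmin}_\alpha Q(\alpha),\qquad Q(\alpha)=\frac1{2n}\|\mathbb Y-\mathbb X\alpha\|_F^2+\lambda\|\alpha\|_{2,1}. \tag{2}$$

For $K=2$, some minimizer has at most $n$ nonzero entries. If the minimizer is not unique, we take any measurable choice with this property.

Let $\hat\mu_k$ be the class means of the $\tilde X_i$, and let $\hat\Sigma$ be the average of their $K$ within-class sample covariance matrices. With $\hat\theta_k=\hat\eta^\top\hat\mu_k$ and $\hat\Phi=\hat\eta^\top\hat\Sigma\hat\eta$, the classifier is

$$\hat\delta(x)=\operatorname*{argmax}_k\ \hat\theta_k^\top\hat\Phi^{-1}(\hat\eta^\top x-\hat\theta_k/2). \tag{3}$$

If (3) is undefined, we predict class 1. Let $R_n$ be the balanced rate of $\hat\delta$ given the sample, and let $\hat{\mathcal S}=\operatorname{span}(\hat\eta)$. SODA is the case $T=T_\tau$.

Truncation bounds a unit linear combination of $s$ coordinates by $\sqrt s\,\tau$. The next lemma shows that under ellipticity neither the fluctuation nor the bias depends on the number of coordinates.

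**Lemma 1:** Consider a model in $\mathcal P_q$, and let $\tilde X=T_\tau(X)$ with $\tau$ above a sufficiently large constant.

(a) Conditionally on $(Y,W)$, we have $\|\tilde X\|_{\psi_2}\le C\{1+\min(W,\tau)\}$.

(b) For every $k$,

$$\|E(\tilde X-X\mid Y=k)\|_2+\|E(\tilde X\tilde X^\top-XX^\top\mid Y=k)\|\le C\tau^{2-q}.$$

Part (a) extends to EC vectors a Gaussian argument of Zou and Vershynin (2026). All proofs are in the Supplementary Materials below.

## 5 Theory

### 5.1 Upper bound

**Theorem 1:** There are constants $C_0,C$ with the following property. Suppose that $n\ge s\log p$, $\tau_*\le\tau\le(n/\log p)^{1/q}$ and $\lambda\ge C_0\Lambda_\tau$. Then, for every model in $\mathcal P_q$, SODA satisfies

$$\|P_{\hat{\mathcal S}}-P_{\mathcal S}\|_F^2+(R_n-R^*)\le Cs\lambda^2$$

with probability at least $1-Cp^{-2}$. In particular, $\tau=\tau_*$ and $\lambda=C_0\Lambda_{\tau_*}$ give the rate $(s\log p/n)^{2-4/q}$.

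When $q=4$, we may take $\tau=(n/\log p)^{1/4}$ and $\lambda=C_0(\log p/n)^{1/2}$. This tuning does not involve $s$, gives the rate $s\log p/n$, and is consistent when $n\gg s\log p$ and $p\to\infty$. Theorem 1 also covers $t$ distributions with any $\nu>2$ degrees of freedom, by taking $q<\nu$.

### 5.2 Lower bound

**Theorem 2:** Let $2<q<4$. There are $M_0,n_0,c>0$, depending only on $q$, with the following property. Suppose that $M\ge M_0$, $n\ge n_0$, and

$$s\ge3,\qquad p\ge n^2,\qquad n\ge s(\log p)^{1+7q/(q-2)}. \tag{4}$$

Then, for every deterministic $T\in\mathcal T$ and $\lambda>0$, the classifier (2)–(3) satisfies

$$\sup_{\mathcal P_q^{=}}E(R_n-R^*)\ge c\Big(\frac{s\log p}{n}\Big)^{2-4/q}.$$

The same bound holds if (3) is replaced by any rule that depends on $x$ only through $\hat\eta^\top x$.

Both $T$ and $\lambda$ may depend on $(n,p,s,q,M)$. Condition (4) allows $\log p$ to grow as a small power of $n$, and we have not optimized its exponent. Under the conditions of Theorem 2, the two theorems give

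$$\inf_{T\in\mathcal T,\ \lambda>0}\ \sup_{\mathcal P_q^{=}}E(R_n-R^*)\asymp\Big(\frac{s\log p}{n}\Big)^{2-4/q},$$

and plain truncation attains this order.

The proof uses only diagonal scatter matrices and scale mixtures of two normal distributions. A faster classifier would need a small penalty in order to detect weak variables. To avoid bias, it would also need $T$ to be nearly linear over a long range. Rare large observations then survive the transformation, and the Lasso fits them with inactive variables. We measure the resulting error by strengthening the inactive variables one at a time and tracking the minimum of (2).

### 5.3 Comparison with rescaling of observations

To see that Theorem 2 is a limitation of the method, we use a version of norm shrinkage and spatial signs (Fan et al., 2021; Zhuang and Feng, 2025). For two classes, let $\zeta_i=1$ if $Y_i=1$ and $\zeta_i=-1$ otherwise. Put $\omega_i=1/\max(1,\|X_i\|_2/\sqrt p)$.

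**Proposition 1:** Suppose that $p\ge n\ge s\log p$. Let $\hat\alpha$ be the Lasso fit of $\omega_i\zeta_i$ on $\omega_iX_i$ with penalty $C_0\lambda_0$, where $C_0$ is a sufficiently large constant. For every model in $\mathcal P_q^{=}$, the rule based on the sign of $\hat\alpha^\top x$ has excess balanced rate at most $Cs\log p/n$, with probability at least $1-Cp^{-2}$.

In the setting of Theorem 2, the coordinatewise methods therefore lose a factor of order at least $\{n/(s\log p)\}^{4/q-1}$.

## 6 Discussion

With four moments, the gap between the published rate of SODA and the Gaussian rate can be closed by retuning. With fewer moments, and under the conditions of Theorem 2, no deterministic choice of penalty and transformation in $\mathcal T$ closes it.

The lower bound is a worst-case statement and does not give the rate at a particular $t$ distribution. It does not cover data-driven tuning or standardization, redescending transformations, or rules that also transform the new observation. Whether these modifications change the exponent remains open.

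## Supplementary Materials

We use the standard Hoeffding, Bernstein and Paley–Zygmund inequalities, and concentration of Lipschitz functions on the sphere and in Gaussian space; see Vershynin (2018).

### S.1 Auxiliary lemmas

**Lemma S.1:** Let the $n\times p$ matrix $A$ have i.i.d. rows with sub-Gaussian norm at most $C$ and second-moment matrix $\Gamma\succeq cI$. With probability at least $1-2e^{-c'n}$,

$$n^{-1/2}\|Av\|_2\ge c'\|v\|_2-C'\lambda_0\|v\|_1\quad\text{for all }v. \tag{S.1}$$

*Proof.* The matrix $B=A\Gamma^{-1/2}$ has independent isotropic sub-Gaussian rows. Let $Z\sim N(0,I_p)$. For a bounded set $\mathcal V$, the matrix deviation inequality (Liaw et al., 2017) states that, with probability at least $1-2e^{-u^2}$,

$$\sup_{x\in\mathcal V}\big|\|Bx\|_2-\sqrt n\|x\|_2\big|\le C\Big(E\sup_{x\in\mathcal V}|Z^\top x|+u\sup_{x\in\mathcal V}\|x\|_2\Big).$$

Take $\mathcal V=\{\Gamma^{1/2}v:\|v\|_2=1,\ \lambda_0\|v\|_1\le\epsilon\}$ and $u=\epsilon\sqrt n$. The right side is at most $C\epsilon\sqrt n$, so a small $\epsilon$ proves (S.1) for these $v$. For other unit vectors, the right side of (S.1) is negative once $C'\ge c'/\epsilon$. ∎

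The next lemma is the usual Lasso argument (Bickel et al., 2009) with an added dense bias term.

**Lemma S.2:** Suppose that $\mathbb X$ satisfies (S.1), that $\sqrt s\lambda_0$ is sufficiently small, and that $\alpha_0$ has at most $s$ nonzero rows. Suppose also that

$$n^{-1}\mathbb X^\top(\mathbb Y-\mathbb X\alpha_0)=A+B,$$

where each row of $A$ has norm at most $\lambda/2$ and $\|B\|_F\le\sqrt s\lambda$. Then $\Delta=\hat\eta-\alpha_0$ satisfies $\|\Delta\|_F+n^{-1/2}\|\mathbb X\Delta\|_F\le C\sqrt s\lambda$.

*Proof.* We have $\|\alpha_0\|_{2,1}-\|\hat\eta\|_{2,1}\le2\sqrt s\|\Delta\|_F-\|\Delta\|_{2,1}$. Hence $Q(\hat\eta)\le Q(\alpha_0)$ gives

$$n^{-1}\|\mathbb X\Delta\|_F^2+\lambda\|\Delta\|_{2,1}\le6\sqrt s\lambda\|\Delta\|_F.$$

In particular, $\|\Delta\|_{2,1}\le6\sqrt s\|\Delta\|_F$. Applying (S.1) to the largest column of $\Delta$ gives $n^{-1/2}\|\mathbb X\Delta\|_F\ge c\|\Delta\|_F$. Substitute this in the display. ∎

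**Lemma S.3:** Consider a model in $\mathcal P_q$ with class densities $f_k$. For $k\ne l$ and $\gamma\in[c,C]$, let $\beta=\gamma\Sigma^{-1}(\mu_k-\mu_l)$ and $t=\beta^\top(\mu_k+\mu_l)/2$. Suppose that $\|\beta'-\beta\|_2+|t'-t|\le\epsilon$. Then the integral of $|f_k-f_l|$ over the set where $\beta^\top x-t$ and $\beta'^\top x-t'$ differ in sign is at most $C\epsilon^2$.

*Proof.* We may assume that $\epsilon$ is small. Let $F(x)=\Pr(WU_1>x)$ and $a_0=\|\Sigma^{-1/2}(\mu_k-\mu_l)\|_2/2$. By (C2) and $EX=0$, we have $a_0\asymp1$.

Since $g$ is monotone, the integral is the increase in the sum of the two error probabilities. It equals

$$F(a+e)+F(a-e)-2F(a_0),\qquad e=\frac{\beta'^\top(\mu_k+\mu_l)/2-t'}{\|\Sigma^{1/2}\beta'\|_2},$$

where $a/a_0$ is the cosine of the angle between $\Sigma^{1/2}\beta$ and $\Sigma^{1/2}\beta'$. Thus $|e|\le C\epsilon$ and $|a-a_0|\le C\epsilon^2$.

The density $u(x)\propto(1-x^2/p)_+^{(p-3)/2}$ of $U_1$ satisfies $|x|u(x)+x^2|u'(x)|\le C$, uniformly in $p\ge6$. Averaging over $W$ gives $|F'(x)|\le C/x$ and $|F''(x)|\le C/x^2$ for $x>0$. Taylor's formula completes the proof. ∎

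### S.2 Proofs of the upper bounds

**Proof of Lemma 1.** Condition on $(Y,W)$, fix a unit vector $v$, and put $N=W\Sigma^{1/2}U$.

(a) Since $\|T_\tau(X)-T_\tau(N)\|_2\le\|\mu_Y\|_2\le C$, it suffices to treat $v^\top T_\tau(N)$. This is an odd, $CW$-Lipschitz function of $U$, so its sub-Gaussian norm is at most $CW$.

For the bound $C\tau$, write $U=\sqrt pZ/\|Z\|_2$ with $Z\sim N(0,I_p)$. For $r>0$ we have $|T_\tau(rx)-T_\tau(x)|\le\tau|r-1|$. Since $\|v\|_1\le\sqrt p$,

$$|v^\top T_\tau(N)-v^\top T_\tau(W\Sigma^{1/2}Z)|\le\tau\big|\|Z\|_2-\sqrt p\big|.$$

The right side has sub-Gaussian norm at most $C\tau$.

Following Zou and Vershynin (2026), represent $\Sigma^{1/2}Z$ as $M^{-1/2}Z'+Z''$, with independent $Z'\sim N(0,I)$ and $Z''\sim N(0,\Sigma-I/M)$. Given $Z''$, Hoeffding's inequality bounds the centered sub-Gaussian norm of $v^\top T_\tau(W\Sigma^{1/2}Z)$ by $C\tau$. The conditional mean is $\sum_jv_jf(Z''_j)$, where $f(x)=ET_\tau\{W(x+M^{-1/2}Z'_1)\}$. The function $f$ is odd and $|f'|\le\tau\sqrt M$. Gaussian concentration bounds the sub-Gaussian norm of this sum by $C\tau$.

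(b) Let $D=X-\tilde X$ and

$$b=\max_j\Pr(|N_j|>\tau/2\mid W)\le2e^{-c\tau^2/W^2}.$$

For large $\tau$, the event $|X_j|>\tau$ implies $|N_j|>\tau/2$. The Poincaré inequality on the sphere, $\operatorname{Var}f(U)\le2E\|\nabla f(U)\|_2^2$, then gives $\operatorname{Var}(v^\top D\mid Y,W)\le2MW^2b$.

The map $x\mapsto x-T_\tau(x)$ is odd, 1-Lipschitz and zero on $[-\tau,\tau]$. Hence $|E(D_j\mid Y,W)|\le|\mu_{Y,j}|b$, and

$$E\{(v^\top D)^2\mid Y,W\}\le C(1+W)^2b.$$

Now write $XX^\top-\tilde X\tilde X^\top=DX^\top+\tilde XD^\top$ and apply the conditional Cauchy–Schwarz inequality. Both norms in (b) are at most $CE\{(1+W)^2b^{1/2}\}$. Since $b^{1/2}\le C(W/\tau)^{q-2}$, this is at most $C\tau^{2-q}$. ∎

**Proof of Theorem 1.** Put $\epsilon=\sqrt s\lambda$ and take $C_0\ge1$. The loss is bounded, so we may assume that $\epsilon$ is small. Then $\sqrt s\lambda_0$ is small and $\tau$ is large. The range of $\tau$ gives

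$$\lambda_0\le\Lambda_\tau,\qquad \tau^2\lambda_0^2\le\Lambda_\tau,\qquad \tau^{2-q}\le\sqrt s\Lambda_\tau.$$

For a large constant $w$, the vector $\tilde XI(W\le w)$ has bounded sub-Gaussian norm. By Lemma 1, its second-moment matrix is at least $\Sigma_x-C(\tau^{2-q}+w^{2-q})I\succeq cI$. Setting rows to zero can only decrease $\|\mathbb Xv\|_2$. Lemma S.1 therefore shows that $\mathbb X$ satisfies (S.1) with probability at least $1-2p^{-2}$.

With probability at least $1-Cp^{-2}$, all $|\hat\pi_k-\pi_k|\le C\lambda_0$. Condition on such labels. For unit vectors $u,v$, let $\xi$ be $u^\top\tilde X$ or $(u^\top\tilde X)(v^\top\tilde X)$. Lemma 1(a) gives

$$E(|\xi|^m\mid Y)\le m!\,C^mE\{1+\min(W,\tau)\}^{2m}\le m!\,C^m\tau^{2m-q},\qquad m\ge2.$$

Apply Bernstein's inequality with $u,v$ ranging over the coordinate vectors and the normalized columns of $\eta$. With probability at least $1-Cp^{-2}$, all class averages of these variables are within $C(\Lambda_\tau+\tau^2\lambda_0^2)\le C\Lambda_\tau$ of their expectations.

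Put $\hat\Gamma=\mathbb X^\top\mathbb X/n$. Then

$$n^{-1}\mathbb X^\top(\mathbb Y-\mathbb X\eta)=(\hat\mu_1,\dots,\hat\mu_{K-1})-\hat\Gamma\eta.$$

Let $B$ be the expectation of this matrix given the labels, and let $A$ be the remainder. The rows of $A$ have norm at most $C\Lambda_\tau$. Lemma 1(b) gives $\|B\|_F\le C(\tau^{2-q}+\lambda_0)\le C\sqrt s\Lambda_\tau$. For large $C_0$, Lemma S.2 yields

$$\|\Delta\|_F+\|\hat\Gamma^{1/2}\Delta\|_F\le C\epsilon,\qquad\Delta=\hat\eta-\eta.$$

The singular values of $\eta$ are of order one, so the subspace bound follows.

Both $\hat\mu_k\hat\mu_k^\top$ and $\hat\Sigma$ are at most $C\hat\Gamma$ in the positive semidefinite order. The preceding bounds and Lemma 1(b) therefore give

$$\hat\theta_k=\eta^\top\mu_k+O(\epsilon),\qquad\hat\Phi=\Phi+O(\epsilon),\qquad\Phi=(EW^2)\,\eta^\top\Sigma\eta.$$

Since $\Sigma^{-1}(\mu_k-\mu_l)\in\mathcal S$, we have $\eta\Phi^{-1}\eta^\top(\mu_k-\mu_l)=\Sigma^{-1}(\mu_k-\mu_l)/EW^2$. Thus the comparison of classes $k$ and $l$ in (3) meets the hypothesis of Lemma S.3 with error $C\epsilon$.

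Finally, $R_n-R^*=K^{-1}\int\{f_{\delta^*(x)}(x)-f_{\hat\delta(x)}(x)\}\,dx$, where $\delta^*$ is the nearest-mean rule. If $\delta^*(x)=k\ne l=\hat\delta(x)$, the true and estimated comparisons of $k$ and $l$ disagree, apart from a null set. Summing Lemma S.3 over pairs gives $R_n-R^*\le C\epsilon^2$. ∎

**Proof of Proposition 1.** We may assume that $sL/n$ is small, so $p$ is large. Here $X=\zeta\mu_1+W\Sigma^{1/2}U$. By (C2), $\omega(1+W)\le C$, and hence $\|\omega X\|_{\psi_2}\le C$.

Let $h=E\|\Sigma^{1/2}U\|_2$ and $\omega_0=1/\max(1,Wh/\sqrt p)$. Then $\|\omega_0X\|_{\psi_2}\le C$ and

$$|\omega/\omega_0-1|\le Cp^{-1/2}\big(1+\big|\|\Sigma^{1/2}U\|_2-h\big|\big).$$

The right side has sub-Gaussian norm at most $Cp^{-1/2}$. By Hölder's inequality, $E(\omega^2XX^\top)$ and $E(\omega^2\zeta X)$ are within $Cp^{-1/2}$, in spectral and Euclidean norm, of

$$\Gamma_0=E(\omega_0^2)\mu_1\mu_1^\top+E(\omega_0^2W^2)\Sigma\qquad\text{and}\qquad\gamma_0=E(\omega_0^2)\mu_1.$$

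Condition (C1) implies $\Pr(1/2\le W\le C)\ge c$, so both scalar expectations are of order one. Hence $\alpha_0=\Gamma_0^{-1}\gamma_0$ is a positive multiple of $\Sigma^{-1}\mu_1$ with norm of order one.

Apply Lemmas S.1 and S.2 to the rescaled data. Bernstein's inequality bounds the entries of $A$ by $C\lambda_0$, and $\|B\|_2\le Cp^{-1/2}\le C\lambda_0$. Thus $\|\hat\alpha-\alpha_0\|_2\le C\sqrt s\lambda_0$, and Lemma S.3 applies with $t=t'=0$. ∎

### S.3 Test models for the lower bound

From now on, $2<q<4$ and (4) holds. In particular, $\rho\le L^{-7}$ and $L\ge2\log n$. Limits are as $n\to\infty$, uniformly in $T,\lambda,p,s$, and $n$ is taken sufficiently large.

Multiplying $T$ and $\lambda$ by the same constant does not change the direction of $\hat\eta$. We therefore assume $T(1)=1$. The definition of $\mathcal T$ gives

$$T(w)\min(x,1)\le T(wx)\le T(w)\max(x,1),\qquad w,x>0. \tag{S.2}$$

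Let $Z\sim N(0,1)$ and $H(\sigma)=ET(\sigma Z)^2$, so that $cT(\sigma)^2\le H(\sigma)\le2T(\sigma)^2$. For $0\le b\le1$, a change of measure and (S.2) give

$$\begin{aligned}
ET\{\sigma(b+Z)\}&=e^{-b^2/2}E\{T(\sigma Z)\sinh(bZ)\}=bE\{ZT(\sigma Z)\}+O\{b^3T(\sigma)\},\\
ET\{\sigma(b+Z)\}^2&=e^{-b^2/2}E\{T(\sigma Z)^2\cosh(bZ)\}=H(\sigma)+O\{b^2T(\sigma)^2\}.
\end{aligned} \tag{S.3}$$

A *test model* has the form

$$X_j=\sigma_j(a_j\zeta+VZ_j),\qquad j=1,\dots,p.$$

The class sign $\zeta$ is uniform on $\{\pm1\}$, and the $Z_j$ are standard normal. The scale $V$ equals $w$ with probability $w^{-q}$ and equals 1 otherwise. These variables are independent. We require

$$w\in\{1\}\cup[2,\tau_*],\qquad\sigma_0\le\sigma_j\le2,\qquad1\le\|a\|_2\le2,\qquad\|a\|_0\le s,$$

where $\sigma_0\le1/2$ is a constant chosen below. With $W=V(\sum_jZ_j^2/p)^{1/2}$, we have $EW^2\ge1$ and $EW^q\le6$. All test models thus belong to $\mathcal P_q^{=}$ when $M\ge M_0=\max(6,\sigma_0^{-2})$.

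Let $\vartheta$ be the angle between $(\sigma_j\hat\eta_j)_j$ and $a$, with $\vartheta=\pi/2$ if $\hat\eta=0$. The density of $VZ$ is symmetric, unimodal and bounded below on $[0,2]$. The best balanced rate among rules based on $\hat\eta^\top x$ is therefore $\Pr(VZ>\|a\|_2|\cos\vartheta|)$, with $\vartheta$ held fixed. Since $R^*=\Pr(VZ>\|a\|_2)$,

$$R_n-R^*\ge c\sin^2\vartheta. \tag{S.4}$$

Write $y=\mathbb Y$, let $x_j$ be the columns of $\mathbb X$, and put

$$\hat\Gamma=\mathbb X^\top\mathbb X/n,\qquad\Gamma=E\tilde X\tilde X^\top,\qquad m=E(\tilde X\mid\zeta=1).$$

The optimality conditions for (2) say that $|x_j^\top(y-\mathbb X\hat\eta)|/n\le\lambda$, with $x_j^\top(y-\mathbb X\hat\eta)/n=\lambda\operatorname{sign}(\hat\eta_j)$ when $\hat\eta_j\ne0$.

We use the following standard consequence (Wainwright, 2009). Suppose that a minimizer over a subset of coordinates has residual $r$, and that $|x_j^\top r|/n<\lambda$ outside the subset. Then every global minimizer vanishes outside the subset.

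**Lemma S.4:** Let $\lambda\le\rho$. Consider a test model of one of the following types:

- $d=1$, with $a=e_1$ and $\sigma_1=1$;
- $d=2$, with $a=e_1+e_2$ and $(\sigma_1,\sigma_2)=(1/2,1)$.

Suppose that $\sigma_j\le1$ for $j>d$. Let $\bar\alpha$ minimize $Q$ over the first $d$ coordinates, and let $\Gamma_{[d]},m_{[d]}$ be the corresponding blocks. There is an event $\mathcal E$ of probability at least $0.9$, determined by $(\zeta_i,V_i,Z_{i1},\dots,Z_{id})_{i\le n}$, on which

$$\|y\|_2^2\le4n,\qquad\hat\Gamma_{11}\ge c,\qquad\bar\alpha_{[d]}=\Gamma_{[d]}^{-1}m_{[d]}+O(\rho)=O(1).$$

Conditionally on these variables, the following statements hold on $\mathcal E$. All constants are absolute.

(a) If $\sigma_j=\sigma_0$ for $j>d$ and $\lambda>C_1T(\sigma_0)\Lambda_w$, then $\hat\eta=\bar\alpha$ with probability at least $1-p^{-2}$.

(b) Fix an integer $1\le h\le n/(w^2L)$. With probability at least $1-p^{-2}$, every set $\mathcal J\subset\{d+1,\dots,p\}$ of size $h$ satisfies $\|\sum_{j\in\mathcal J}x_j\|_2^2\le Chn$.

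(c) Let $d=1$, all $\sigma_j=1$, and $\theta=T(w)/w$. If $\lambda\le c_1\theta^2\Lambda_w$, then with probability at least $0.9$,

$$\min Q\le Q(\bar\alpha)-c\theta^4w^{2-q}.$$

*Proof.* Define $\mathcal E$ by four requirements:

1. $\hat\pi_1\ge1/4$.
2. The leading blocks of $\hat\Gamma$ and $\hat\mu_1$ are within $C\rho$ of $\Gamma_{[d]}$ and $m_{[d]}$.
3. $\sum_iV_i^2\le Cn$ and $\sum_iV_i^4(1+\sum_{j\le d}Z_{ij}^2)\le Cnw^{4-q}$.
4. The set $\mathcal I=\{i:\zeta_i=-1,\ V_i=w,\ Z_{i1}\le-1\}$ has at least $nw^{-q}/20$ elements.

We have $EV^2\le2$, $EV^4\le2w^{4-q}\le2n\rho^2$ and $nw^{-q}\ge L$. The Markov and Chebyshev inequalities give $\Pr(\mathcal E)\ge0.9$.

Given $\zeta$ and $V=1$, the first $d$ transformed coordinates are independent with variances bounded below. Hence the eigenvalues of $\Gamma_{[d]}$ lie in $[c,C]$. The optimality conditions give the stated expansion of $\bar\alpha$. By (S.2) and the third requirement, the residual $r=y-\mathbb X\bar\alpha$ satisfies $\sum_iV_i^2r_i^2\le Cnw^{4-q}$.

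(a) The remaining entries of $\mathbb X$ are conditionally independent and symmetric, with sub-Gaussian norms at most $CT(\sigma_0)V_i$. With probability at least $1-p^{-2}$, it follows that $\max_{j>d}|x_j^\top r|/n\le C_1T(\sigma_0)\Lambda_w<\lambda$. The restricted minimizer is unique, which proves (a).

(b) For fixed $\mathcal J$, the variables $g_i=h^{-1/2}\sum_{j\in\mathcal J}\tilde X_{ij}$ are independent, with $\|g_i\|_{\psi_2}\le CV_i$. Jensen's inequality gives $E\exp\{g_i^2/(Cw)^2\}\le2^{V_i^2/w^2}$. Hence, except with probability $p^{-3h}$,

$$\sum_ig_i^2\le C^2\Big(\sum_iV_i^2+3w^2hL\Big)\le C'n.$$

Take a union bound over at most $p^h$ sets.

(c) By (S.2) and (S.3), $m_1\ge c$, so $\bar\alpha_1\ge c$. For $i\in\mathcal I$ we have $y_i=0$ and $X_{i1}\le-w$, and thus $r_i\ge cT(w)$.

We use a blocking argument of the kind in Montgomery-Smith (1990). Split $\mathcal I$ into $B=\lfloor c'L\rfloor$ nearly equal blocks, where $c'\le1/20$. Fix $j>1$. The sum of $r_iT(wZ_{ij})$ over a block is symmetric, has bounded kurtosis by (S.2), and has variance at least $cT(w)^4nw^{-q}/B$. By the Paley–Zygmund inequality, it exceeds half its standard deviation with probability at least an absolute constant $c_0$. The sum over rows outside $\mathcal I$ is nonnegative with probability at least $1/2$.

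Choose $c'$ so small that $c_0^B/2\ge p^{-1/4}$. With at least this probability,

$$x_j^\top r/n\ge2\Lambda,\qquad\Lambda=c_1\theta^2\Lambda_w,$$

for a sufficiently small absolute $c_1$. These events are independent over $j$. Since $p\ge n^2$, at least $n$ of them occur with probability tending to one.

Let $\mathcal J$ consist of $h=\lfloor n/(w^2L)\rfloor\ge1$ such indices. By (b) and $\lambda\le\Lambda$,

$$Q(\bar\alpha+t1_{\mathcal J})-Q(\bar\alpha)\le-th\Lambda+Ct^2h,\qquad t>0.$$

The minimum over $t$ is at most $-ch\Lambda^2\le-c\theta^4w^{2-q}$. ∎

### S.4 Proof of Theorem 2

By (S.4), it suffices to obtain a contradiction from the assumption that

$$E\sin^2\vartheta\le\delta^2\rho^2/10\quad\text{in every test model}. \tag{S.5}$$

The small constants $\delta\le1$ and $\sigma_0$ are fixed in Step 4. The constants introduced before that choice are absolute. By Markov's inequality, (S.5) implies $\Pr(\sin\vartheta\le\delta\rho)\ge0.9$.

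**Step 1: an upper bound on the penalty.** Take $w=1$, all $\sigma_j=1$, and $a=(1,b,\dots,b,0,\dots,0)$, with $s-1$ entries equal to $b=2\delta\rho/\sqrt{s-1}$.

With probability tending to one, the residual $r$ from the fit on the first coordinate satisfies $\|r\|_2\le\|y\|_2\le2\sqrt n$. Given the labels and the first column, the other entries of $\mathbb X$ are independent and sub-Gaussian. Their means are $O(b)$ by (S.3). Thus $\max_{j>1}|x_j^\top r|/n\le C(b+\lambda_0)$ with probability tending to one.

If $\lambda$ exceeded this bound, $\hat\eta$ would be a multiple of $e_1$. Then $\sin\vartheta>\delta\rho$, contrary to (S.5). Since $q<4$, we have $\lambda_0=o(\Lambda_{\tau_*})$, and so

$$\lambda\le C_2\delta\Lambda_{\tau_*}. \tag{S.6}$$

We shall take $\delta\le1/C_2$, which gives $\lambda\le\rho$.

**Step 2: the transformation is nearly linear on bounded sets.** Put $b=L^{-2}$. Take $w=1$, $a=(b,b,1,0,\dots,0)$, $\sigma_2=2$, and all other $\sigma_j=1$. Let $\beta=(b,b/2,1,0,\dots,0)^\top$. Here $\Gamma=\operatorname{diag}(v_j)+mm^\top$, where the within-class variances $v_j$ are of order one.

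With positive probability, $\sin\vartheta\le\rho$ and all entries of $\hat\Gamma-\Gamma$ and $\hat\mu_1-m$ are $O(\lambda_0)$. On this event, $\hat\eta=t\beta+\Delta$ with $\|\Delta\|_2\le C\rho|t|$ and $\|\Delta\|_0\le n+3$. Hence

$$\|\hat\Gamma\Delta\|_\infty\le C\|\Delta\|_2+C\lambda_0\|\Delta\|_1\le C\sqrt L\rho|t|.$$

Put $\gamma=1-tm^\top\beta$. Since $\sqrt L\rho\le b^3$, the optimality conditions imply

$$|\gamma m_j-tv_j\beta_j|\le Cb^3(1+|t|),\qquad j=1,2,3.$$

The numbers $m_3$, $v_3$ and $m^\top\beta$ are positive and of order one. The case $j=3$ therefore gives $t\asymp1$, and then $\gamma\asymp1$. Define $J(\sigma)=E\{\sigma ZT(\sigma Z)\}/H(\sigma)$. The cases $j=1,2$ and (S.3) show that both $J(1)$ and $J(2)$ equal $t/\gamma+O(b^2)$.

Let $\nu$ be the probability measure on $(0,\infty)$ with density proportional to $T(x)^2e^{-x^2/2}$. Put $u(x)=x/T(x)$ and $\ell(x)=e^{3x^2/8}$. Both functions are nondecreasing, and $u(1)=1$. We have $J(1)=E_\nu u$ and $J(2)=E_\nu(u\ell)/E_\nu\ell$, so

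$$J(2)-J(1)=\frac1{E_\nu\ell}\iint_{x>z}\{u(x)-u(z)\}\{\ell(x)-\ell(z)\}\,d\nu(x)\,d\nu(z).$$

The integrand is nonnegative. By (S.2), the normalizing constant of $\nu$ and the numbers $E_\nu\ell$, $\nu(0,1/2)$ and $\nu(2,\infty)$ are of order one. Restricting to $\{x>1,\ z<1/2\}$ gives $\int_1^\infty(u-1)\ell\,d\nu\le Cb^2$. Restricting to $\{x>2,\ z<1\}$ gives $\int_0^1(1-u)\,d\nu\le Cb^2$. Together they yield

$$\int_0^\infty T(x)\,|T(x)-x|\,e^{-x^2/8}dx\le Cb^2.$$

For $x\ge b$ we have $T(x)\ge b$, and for $0<x<b$ we have $|T(x)-x|\le1$. Therefore

$$\int_0^\infty|T(x)-x|\,e^{-x^2/8}dx\le CL^{-2}. \tag{S.7}$$

By monotonicity, $T(x)\to x$ for each fixed $x$. By dominated convergence, $H(\sigma)\to\sigma^2$ for each fixed $\sigma$.

**Step 3: a lower bound on the penalty.** Suppose that $\lambda\le c_1\lambda_0$. Take $w=1$, $a=e_1$ and all $\sigma_j=1$. By Lemma S.4(c), with probability at least $0.8$, the event $\mathcal E$ occurs and $\min Q\le Q(\bar\alpha)-c$.

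An $n\times n$ matrix with independent centered entries of bounded sub-Gaussian norm has spectral norm at most $C(\sqrt n+u)$, except with probability $2e^{-u^2}$ (Vershynin, 2018, Theorem 4.4.5). Take a union bound over at most $p^n$ sets of columns. With probability tending to one, $\|\mathbb X\Delta\|_2\le C\sqrt{nL}\|\Delta\|_2$ for all $n$-sparse $\Delta$ with $\Delta_1=0$.

Write $\hat\eta=te_1+\Delta$ with $\Delta_1=0$. With positive probability, the preceding events occur together with $\sin\vartheta\le\rho$. Then $n^{-1/2}\|\mathbb X\Delta\|_2\le C\sqrt L\rho|t|$. Since $\|\mathbb X\hat\eta\|_2\le2\|y\|_2$ and $\hat\Gamma_{11}\ge c$, we obtain $|t|\le C$. It follows that

$$Q(\bar\alpha)\le Q(te_1)\le\min Q+C\sqrt L\rho,$$

a contradiction. Thus

$$\lambda>c_1\lambda_0. \tag{S.8}$$

**Step 4: the transformation cannot shrink large values much.** Suppose that $2\le w\le\tau_*$ and $\lambda>C_1T(\sigma_0)\Lambda_w$. Use the model with $d=2$ in Lemma S.4(a). With positive probability, $\hat\eta=\bar\alpha$ and $\sin\vartheta\le\rho$ on $\mathcal E$. Then $|\bar\alpha_1-2\bar\alpha_2|\le C\rho$, which gives the deterministic inequality

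$$|(1,-2)\,\Gamma_{[2]}^{-1}m_{[2]}|\le C\rho. \tag{S.9}$$

The same inequality holds in the model with $w=1$, because $\Lambda_1\le\Lambda_w$.

For $j=1,2$, let $m_j^0$ and $v_j^0$ be the mean and variance of $T\{\sigma_j(1+Z)\}$. Apply (S.3) with $b=1/w$ and $\sigma=\sigma_jw$, noting that $T(\sigma_jw)\le w$. This gives

$$m_{[2]}=m^0+O(w^{-q}),\qquad\Gamma_{[2]}=D+m^0m^{0\top}+O(w^{-q}),$$

where $D$ is diagonal with entries $D_j=v_j^0+w^{-q}H(\sigma_jw)\asymp1$. The vector $(D+m^0m^{0\top})^{-1}m^0$ equals $D^{-1}m^0$ times a factor of order one. Hence (S.9), in the two models, gives

$$|m_1^0D_2-2m_2^0D_1|\le C(\rho+w^{-q}),\qquad|m_1^0v_2^0-2m_2^0v_1^0|\le C\rho.$$

Subtracting, we find

$$|m_1^0H(w)-2m_2^0H(w/2)|\le C(\rho w^q+1).$$

By (S.7), $m^0=(1/2,1)^\top+O(L^{-2})$. With $G(w)=H(w)/w^2$, we conclude that

$$|G(w)-G(w/2)|\le C_3\{(w/\tau_*)^{q-2}+w^{-2}+L^{-2}\}. \tag{S.10}$$

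We now fix the constants, assuming $c_1\le1\le C_1,C_2$. Choose a power of two $w_0\ge2$ such that

$$C_3\Big(\frac{w_0^{2-q}}{1-2^{2-q}}+w_0^{-2}\Big)\le\frac14.$$

Set

$$\kappa=\frac1{4w_0},\qquad\sigma_0=\frac{c_1\kappa^2}{4C_1},\qquad\delta=\frac{c_1\kappa^2}{C_2},$$

and define $\bar w$ by $\lambda=c_1\kappa^2\Lambda_{\bar w}$. Since $0<2-q/2<1$, (S.6) and (S.8) give $16w_0^2\le\bar w\le\tau_*$. By Step 2, $T(\sigma_0)\le2\sigma_0$. Thus $\lambda>C_1T(\sigma_0)\Lambda_w$ for every $w\le\bar w$.

Let $w'$ be the largest power of two not exceeding $\bar w/w_0$. Sum (S.10) over $w=2w_0,4w_0,\dots,w'$. There are at most $L$ terms, and $G(w_0)\to1$. Hence $G(w')\ge1/2$. As $H(w')\le2T(w')^2$,

$$T(\bar w)\ge T(w')\ge w'/2\ge\kappa\bar w. \tag{S.11}$$

**Step 5: inactive variables fit the large observations.** Constants may now depend on $q$. For $k=0,\dots,p-1$, consider the test model $P_k$ with $w=\bar w$, $a=e_1$, and

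$$\sigma_1=\dots=\sigma_{k+1}=1,\qquad\sigma_j=\sigma_0\quad(j>k+1).$$

Construct all these models from the same variables $(\zeta_i,V_i,Z_{ij})$. The event $\mathcal E$ and the value $Q(\bar\alpha)$ are then common to them. On $\mathcal E$, we have $0\le\min Q\le Q(\bar\alpha)\le2$.

Let $E_k$ denote expectation under $P_k$, and put $F_k=E_k\{I(\mathcal E)\min Q\}$. Lemma S.4(a) applies to $P_0$. By (S.11), Lemma S.4(c) applies to $P_{p-1}$. Since $\bar w^{2-q}\ge\rho$,

$$F_0-F_{p-1}\ge c\rho-2p^{-2}. \tag{S.12}$$

We bound this difference one column at a time, in the manner of the cavity method (Aizenman et al., 2003). Let $\mathcal G$ be the event that $\max_{j>1}\hat\Gamma_{jj}\le C$ and $\|\hat\eta\|_2\le C$. We claim that $P_k(\mathcal E\cap\mathcal G^c)\le Cp^{-2}$.

The first requirement of $\mathcal G$ is Lemma S.4(b) with $h=1$. For the second, the vectors $\tilde X_iI(V_i=1)$ have bounded sub-Gaussian norm and second-moment matrix at least $c\sigma_0^2I$. Hence $\mathbb X$ satisfies (S.1), except with probability $2e^{-cn}\le2p^{-2}$. On $\mathcal E$, we have $\|\mathbb X\hat\eta\|_2\le4\sqrt n$ and, by (S.8), $\|\hat\eta\|_1\le2/\lambda\le C/\lambda_0$. Now (S.1) gives $\|\hat\eta\|_2\le C$, proving the claim.

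Under $P_k$, take $2\le j\le k+1$. By the optimality conditions,

$$Q(\hat\eta-\hat\eta_je_j)-Q(\hat\eta)=\tfrac12\hat\Gamma_{jj}\hat\eta_j^2.$$

Changing $\sigma_j$ from 1 to $\sigma_0$ does not affect the objective at $\hat\eta-\hat\eta_je_j$. On $\mathcal E$, this change therefore raises the minimum by at most $\min(2,\hat\Gamma_{jj}\hat\eta_j^2/2)$. The changed data follow $P_{k-1}$, up to a permutation of the inactive columns.

On $\mathcal G$, we have $\sum_{j=2}^{k+1}\hat\Gamma_{jj}\hat\eta_j^2\le C\sin^2\vartheta$. Averaging over the $k$ choices of $j$ gives

$$F_{k-1}-F_k\le\frac Ck\,E_k\sin^2\vartheta+Cp^{-2}.$$

Sum over $k=1,\dots,p-1$, and use (S.5) and (S.12). We obtain

$$c\rho\le CL\rho^2+C/p.$$

This is impossible for large $n$, because $L\rho\le L^{-6}$ and $1/p\le n^{-2}=o(\rho)$. Hence (S.5) fails in some test model, and (S.4) proves the theorem. ∎
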